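\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}

\title{Optimal Bounds on the Number of Distinct Eigenvalues of a Sum of Matrices with Known Jordan Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farrell, Xu, and Wang and Wu bounded the number of distinct eigenvalues of $C=A+B$ by means of the rank of $B$. We determine the best possible bound in terms of the Jordan forms of the summands, for any number $k\ge2$ of nonscalar complex summands. We describe all characteristic polynomials that the sum can have, and for each of them we find the least degenerate Jordan form of the sum and prove that it is attained. This gives an inequality which implies the main theorem of Wang and Wu, and which is sharp for every choice of the Jordan forms of the summands and every attainable characteristic polynomial. The optimal bound on the degree of the minimal polynomial also follows.
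\end{abstract}

\pagestyle{myheadings}\thispagestyle{plain}
\markboth{}{\sc Optimal Bounds on the Number of Distinct Eigenvalues}

\section{Introduction}
\setcounter{equation}{0}

Krylov methods terminate early on diagonalizable matrices with few distinct eigenvalues, so it is useful to know how many eigenvalues an update can create. Farrell \cite{Fa} gave a bound valid for arbitrary matrices. It was sharpened by Xu \cite{Xu}, by Wang and Wu \cite{WW}, and later by Moon and Park \cite{MP}. Wang and Wu sought in particular {\it a priori} bounds, which use only the matrix and the update.

We first fix the notation. For $M\in\C^{n\times n}$, let $\Lambda(M)$ be the set of distinct eigenvalues, $r(M)$ the rank, $\chi_M$ the characteristic polynomial, $\ell(M)$ the degree of the minimal polynomial, and $\Or(M)$ the similarity class. The algebraic and geometric multiplicities are $m_a(M,\lambda)$ and $m_g(M,\lambda)$; both are zero if $\lambda\notin\Lambda(M)$. We write $x_+=\max\{x,0\}$, and $J_s(\lambda)$ is a Jordan block of order $s$. The defectivity \cite{Fa} of $M$ is $d(M)=\sum_\lambda(m_a(M,\lambda)-m_g(M,\lambda))$, so that
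\begin{equation}\label{count}
|\Lambda(M)|+d(M)=n-\sum_\lambda\big(m_g(M,\lambda)-1\big)_+ .
\end{equation}

\begin{definition}
Let $\kappa_t(M,\lambda)=\dim\ker(M-\lambda I)^t$ and $w_t(M,\lambda)=\kappa_t(M,\lambda)-\kappa_{t-1}(M,\lambda)$. The Weyr list $W(M)$ is the multiset of the pairs $(\lambda,w_t(M,\lambda))$, $t\ge1$, with $w_t(M,\lambda)>0$. The second component of an entry is called its weight.
\end{definition}

The sequence $w_t(M,\lambda)$ is nonincreasing and starts with $m_g(M,\lambda)$. The list $W(M)$ has $\ell(M)$ entries, of total weight $n$. Every finite multiset in $\C\times\mathbb{Z}_{>0}$ is the Weyr list of exactly one similarity class. We also recall that $\dim\Or(M)=n^2-\sum_{(\lambda,w)\in W(M)}w^2$, and that $X\in\overline{\Or(M)}$ if and only if $\kappa_t(X,\lambda)\ge\kappa_t(M,\lambda)$ for all $t,\lambda$ (the Gerstenhaber--Hesselink theorem; see \cite{CB2}).

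The main theorem of Wang and Wu is the following. Omitting the last term gives Xu's bound, and omitting the last two gives Farrell's.

\begin{theorem}\label{ThWW}{\rm\cite[Theorem 2.4]{WW}}
If $A,B\in\C^{n\times n}$ and $C=A+B$, then
\begin{equation}\label{ww}
|\Lambda(C)|\le(r(B)+1)|\Lambda(A)|+d(A)-d(C)-|\Lambda(A)\backslash\Lambda(C)|.
\end{equation}
\end{theorem}

When only a bound on $r(B)$ is known, the problem is settled. The possible Jordan forms of $C$ were found by Thompson \cite{Th} for rank one and by Silva \cite{S1} and Zaballa \cite{Za} in general; see \cite{BMRR,MD} for generic updates. For characteristic polynomials the answer reads as follows.

\begin{theorem}\label{ThM}{\rm\cite[Theorem 1]{MMNP}}
A monic polynomial of degree $n$ equals $\chi_{A+B}$ for some $B$ with $r(B)\le r$ if and only if its multiplicity at each $\lambda\in\Lambda(A)$ is at least $m_a(A,\lambda)$ minus the total order of the $r$ largest Jordan blocks of $A$ at $\lambda$.
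\end{theorem}

These results leave the Jordan form of $B$ free. Prescribing it leads to sums of similarity classes, that is, to the additive Deligne--Simpson problem. The closest work is that of Silva \cite{S2,S3}, who studied the sum of two classes and characterized the pairs for which the trace is the only restriction on the spectrum. Results of Simpson and Kostov cover the case where one matrix has simple eigenvalues \cite[Theorems 17 and 29]{Ko}, and Wright \cite{Wr} determined when a sum of adjoint orbits in $\mathfrak{su}(n)$ contains an open set. Crawley-Boevey \cite{CB1,CB2} gave criteria, in terms of decompositions into roots of a Kac--Moody algebra, for irreducible solutions and for solutions in closures of classes.

In this paper we attach an explicit matrix $F$, of order $n-p$, to any nonscalar $A_1,\dots,A_k\in\C^{n\times n}$ with $k\ge2$. Their sum $C$ satisfies
$$
|\Lambda(C)|\le p+|\Lambda(F)|+d(F)-d(C),\qquad |\Lambda(C)|\le p+|\Lambda(F)|.
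$$
The first inequality implies \eqref{ww}. As the summands range over their similarity classes, it becomes an equality at least once for every characteristic polynomial that occurs. The second gives the exact maximum of $|\Lambda(C)|$.

The inequalities themselves come from a standard rank estimate. The main contribution is Theorem \ref{main1}, which finds the least degenerate Jordan form of the sum for each possible spectrum and realizes it with summands in the given classes, not merely in their closures. We have not been able to consult \cite{S2,S3}, and for $k=2$ we claim no priority for the case where $F$ is empty or for the description of the characteristic polynomials alone. Our proofs do not rely on those papers.

\section{The main results}
\setcounter{equation}{0}

Throughout this section $k\ge2$, the matrices $A_1,\dots,A_k\in\C^{n\times n}$ are nonscalar, and
$$
\Sigma=\Or(A_1)+\dots+\Or(A_k).
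$$
Scalar summands are omitted because they only translate the spectrum. We speak of the {\it quadratic case} if $k=2$ and $\ell(A_1)=\ell(A_2)=2$.

\begin{definition}\label{defF}
The cost of an entry $(\lambda,w)$ of $W(A_j)$ is $n-w$. A selection consists of one entry $(\lambda_j,w_j)$ from each list $W(A_j)$, where repeated entries count as different. It contributes if its total cost is less than $n$. The forced part $F$ is the Jordan matrix, possibly empty, whose Weyr list has one entry
$$
\Big(\sum_j\lambda_j,\; n-\sum_j(n-w_j)\Big)
$$
for each contributing selection. We denote the order of $F$ by $n-p$ and put $\tau=\sum_j\tr A_j-\tr F$.
\end{definition}

In each list we fix an entry $(\alpha_j,n-\rho_j)$ of largest weight and call it {\it leading}. Thus $\rho_j=r(A_j-\alpha_jI)\ge1$, and $F$ is empty if and only if $\sum_j\rho_j\ge n$. The rank estimate in the next lemma is the one used in \cite{MMNP}.

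\begin{lemma}\label{forced}
We have $p\ge2$, and every $C\in\Sigma$ satisfies
\begin{equation}\label{null}
\kappa_t(C,\gamma)\ge\kappa_t(F,\gamma)\qquad(t\ge1,\ \gamma\in\C).
\end{equation}
In particular, $\chi_F$ divides $\chi_C$.
\end{lemma}
\begin{proof}
Two different entries of one list have total cost at least $n$. Hence two contributing selections cannot differ in two lists. If $F$ is nonempty, the selection of all leading entries contributes. Every other contributing selection differs from it in exactly one list, and this must always be the same list, say the $i$th. If there is no other contributing selection, or if $F$ is empty, choose $i$ arbitrarily. With $R=\sum_{j\ne i}\rho_j$ and $\beta=\sum_{j\ne i}\alpha_j$, we obtain
\begin{equation}\label{star}
w_t(F,\lambda+\beta)=\big(w_t(A_i,\lambda)-R\big)_+ .
\end{equation}
Therefore $p=\sum_{(\lambda,w)\in W(A_i)}\min\{w,R\}\ge\ell(A_i)\ge2$.

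Write $C-\beta I=X+E$ with $X\in\Or(A_i)$ and $r(E)\le R$, and let $\gamma=\lambda+\beta$. The matrix
$$
(C-\gamma I)^s-(X-\lambda I)^s=\sum_{u=0}^{s-1}(X-\lambda I)^uE(C-\gamma I)^{s-1-u}
$$
has rank at most $sR$. Take the largest $s\le t$ with $w_s(A_i,\lambda)>R$, or $s=0$ if there is none. By \eqref{star},
$\kappa_t(C,\gamma)\ge\kappa_s(C,\gamma)\ge\kappa_s(A_i,\lambda)-sR=\kappa_t(F,\gamma)$.
\end{proof}

\begin{definition}
A monic polynomial $g$ of degree $p$ is admissible if its roots have sum $\tau$ and, in the quadratic case, $g(x+\tau/p)$ is an even polynomial. For such $g$, with roots $\mu_1,\dots,\mu_p$, let $K_g$ be the Jordan matrix whose Weyr list consists of $W(F)$ and $(\mu_1,1),\dots,(\mu_p,1)$.
\end{definition}

Thus $K_g$ arises from $F$ by lengthening one largest Jordan block at each root of $g$ by the multiplicity of that root, a block being created if there is none.

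Adding a scalar matrix $cI$ to one summand translates $\Sigma$, $F$, the roots of the admissible polynomials and the matrices $K_g$ by $c$. We may therefore shift the summands freely. In the quadratic case we can arrange that $\rho_1\ge\rho_2$ and
\begin{equation}\label{quad}
W(A_1)=\{(a,n-\rho_1),(-a,\rho_1)\},\qquad W(A_2)=\{(b,n-\rho_2),(-b,\rho_2)\},
\end{equation}
where $a$ and $b$ may be zero. Then $A_1^2=a^2I$ and $A_2^2=b^2I$. The list $W(F)$ consists of those of $(a+b,n-\rho_1-\rho_2)$ and $(b-a,\rho_1-\rho_2)$ that have positive weight. Hence $p=2\rho_2$ and $\tau=0$.

Our aim is to show that $K_g\in\Sigma$. We need two results from algebraic geometry. Given an ordering $(\lambda_1,w_1),\dots,(\lambda_m,w_m)$ of $W(M)$, consider the flags $0=V_0\subset V_1\subset\dots\subset V_m=\C^n$ of {\it type} $(w_1,\dots,w_m)$, meaning that $\dim V_i/V_{i-1}=w_i$. They form an irreducible variety of dimension $\frac12\dim\Or(M)$. A matrix $X$ and such a flag are {\it adapted} if $(X-\lambda_iI)V_i\subset V_{i-1}$ for all $i$.

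\begin{theorem}\label{Sp}{\rm(Spaltenstein \cite{Sp}; see also \cite{BO}.)}
For any ordering of $W(M)$, the variety of flags adapted to $X$ is nonempty if and only if $X\in\overline{\Or(M)}$. Its dimension is then $\frac12(\dim\Or(M)-\dim\Or(X))$.
\end{theorem}

The references treat nilpotent matrices. In general an adapted flag is $X$-invariant and splits along the generalized eigenspaces of $X$. The variety is thus a product of varieties from the nilpotent case, and the dimensions add.

\begin{theorem}\label{Vi}{\rm(Vinberg \cite[Theorem 2]{Vi}; see also \cite[Theorem 6.1]{Ti}.)}
Let $GL_n(\C)$ act on an irreducible variety $P$, and let $H$ be the stabilizer of a complete flag in $\C^n$. For an irreducible $H$-stable subvariety $Q\subset P$, let $c(Q)$ be the least codimension in $Q$ of an $H$-orbit. Then $c(Q)\le c(P)$.
\end{theorem}

Order each list $W(A_j)$. Let $P$ be the product of the $k$ corresponding flag varieties, and let $D=\dim P$. For $y=(y_1,\dots,y_k)\in P$ and a complete flag $z$, let $e(y,z)$ be the dimension of the algebra of matrices preserving all $k+1$ flags. Its minimum $e$ depends only on the $k$ types. For each fixed $z$, this minimum is attained on a nonempty Zariski open subset of $P$.

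Given $f(x)=\prod_{i=1}^n(x-\mu_i)$, put
$$
S=\Big\{X=(X_1,\dots,X_k)\in\prod_j\overline{\Or(A_j)}:\ \chi_{X_1+\dots+X_k}=f\Big\}.
$$
Let $Z$ be the variety of triples $(X,y,z)$ such that each $X_j$ is adapted to $y_j$, and $\sum_jX_j$ is adapted to $z$ for the list $(\mu_1,1),\dots,(\mu_n,1)$. By Theorem \ref{Sp}, $Z$ projects onto $S$, and the fibre over $X$ has dimension
\begin{equation}\label{delta}
\delta(X)=\frac12\sum_j\big(\dim\Or(A_j)-\dim\Or(X_j)\big)+\frac12\Big(n^2-n-\dim\Or\big({\textstyle\sum_j}X_j\big)\Big).
\end{equation}
The following count is modelled on the relation between complexity and moment maps of cotangent bundles; compare Knop \cite{Kn}.

\begin{lemma}\label{dim}
We have $\dim Z\le 2D-n+e$. Moreover, $e$ does not change when the parts of each type are permuted.
\end{lemma}
\begin{proof}
Let $D'=D+n(n-1)/2$ be the dimension of the variety of pairs $(y,z)$. The matrices adapted to a flag $V$ form an affine space with direction
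$$
\mathfrak n(V)=\{E:\ EV_i\subset V_{i-1}\mbox{ for all }i\}.
$$
The dimension of $\mathfrak n(V)$ is that of the flag variety. Its orthogonal complement for the form $\tr(EE')$ is the algebra of matrices preserving $V$. Consequently the summation map
\begin{equation}\label{lin}
\mathfrak n(y_1)\oplus\dots\oplus\mathfrak n(y_k)\oplus\mathfrak n(z)\longrightarrow\C^{n\times n}
\end{equation}
has a domain of dimension $D'$ and rank $n^2-e(y,z)$. So the fibre of $Z$ over $(y,z)$ is empty or an affine space of dimension $D'-n^2+e(y,z)$.

Fix $z$, with stabilizer $H$. The $H$-orbit of $y$ has dimension $\dim H-e(y,z)$. An irreducible component $Q$ of the locally closed set $\{y:e(y,z)=t\}$ is $H$-stable, since $H$ is connected. Theorem \ref{Vi} gives $\dim Q+t\le D+e$. Hence the pairs with $e(y,z)=t$ form a set of dimension at most $D'+e-t$, and
$$
\dim Z\le 2D'-n^2+e=2D-n+e.
$$

For the second assertion, replace all eigenvalues in the lists, and all $\mu_i$, by zero. This does not affect the types. Every fibre over a pair $(y,z)$ now contains $X=0$, so $\dim Z=2D-n+e$. On the other hand, $\dim Z$ is the maximum of $t+\dim\delta^{-1}(t)$ over the values $t$ of $\delta$. Since $S$, $\delta$ and $D$ do not depend on the orderings, neither does $e$.
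\end{proof}

\begin{lemma}\label{flags}
Consider $k\ge2$ types of flags in $\C^n$, each with at least two parts, and let $n-\rho_j$ be the largest part of the $j$th. Suppose that $\sum_j\rho_j\ge n$. If $k=2$ and $n>2$, suppose also that one type has at least three parts. Then $e=1$.
\end{lemma}
\begin{proof}
We use induction on $n$. For $n=2$, a matrix preserving three distinct lines is scalar. Let $n\ge3$. By Lemma \ref{dim} we may assume that the last part of each type is a largest one. Decrease it by one, and delete it if it becomes zero.

We check that the resulting types satisfy the hypotheses for $n-1$. A part disappears only from the type $(1,\dots,1)$, which retains $n-1$ parts. So the conditions on the numbers of parts persist. The new value $\bar\rho_j$ equals $\rho_j$ if the largest part was unique. Otherwise $\bar\rho_j=\rho_j-1$ and $\rho_j\ge n/2$. If the latter happens at most once, then $\sum_j\bar\rho_j\ge n-1$. Suppose it happens for $j=1,2$, so that $\bar\rho_1+\bar\rho_2\ge n-2$. If $k\ge3$, we add $\bar\rho_3\ge1$. If $k=2$, equality would make both types $(n/2,n/2)$, which is excluded. Thus $\sum_j\bar\rho_j\ge n-1$ in all cases.

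Fix a complete flag $z$ with line $L$, and let $\bar z$ be its image in $\C^n/L$. Let $U_j$ be the largest proper subspace in $y_j$; it has dimension $\rho_j$. On the open set where $U_j\cap L=0$ for all $j$, projection to $\C^n/L$ is a morphism $y\mapsto\bar y$ onto the tuples of flags of the new types. By induction, $e(\bar y,\bar z)=1$ on a nonempty open subset. Since $\sum_j\rho_j\ge n$, the condition $U_1+\dots+U_k=\C^n$ also defines a nonempty open set. As $P$ is irreducible, some $y$ satisfies all these conditions.

A matrix $E$ preserving $y$ and $z$ induces a scalar $c$ on $\C^n/L$. Then $(E-cI)U_j\subset U_j\cap L=0$ for every $j$, and so $E=cI$.
\end{proof}

\begin{lemma}\label{empty}
If $F$ is empty, then $K_g\in\Sigma$ for every admissible $g$.
\end{lemma}
\begin{proof}
Here $p=n$, and $K_g$ is nonderogatory with characteristic polynomial $g$.

Suppose first that we are not in the quadratic case, and take $f=g$. Lemma \ref{flags} gives $e=1$. For a pair with $e(y,z)=1$, the image of \eqref{lin} is the space of matrices of trace zero. Since $\sum_j\tr A_j=\sum_i\mu_i$, the fibre of $Z$ over this pair is nonempty. So $S$ is nonempty.

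The variety $\prod_j\overline{\Or(A_j)}$ is irreducible of dimension $2D$. Its subset $S$ is defined by $n-1$ equations, because the trace is automatically correct. By Lemma \ref{dim},
$$
\dim S\ge2D-n+1\ge\dim Z.
$$
The fibres of the surjection $Z\to S$ therefore cannot all have positive dimension. Choose $X\in S$ with $\delta(X)=0$. All terms in \eqref{delta} are nonnegative, and the boundary of a class consists of classes of smaller dimension. Hence $X_j\in\Or(A_j)$ for all $j$, and $\sum_jX_j\in\Or(K_g)$.

In the quadratic case we use \eqref{quad}. Now $\rho_1=\rho_2=m=n/2$ and $g(x)=h(x^2)$. A matrix $X$ lies in $\Or(A_2)$ if $X^2=b^2I$ and $r(X\pm bI)\ge m$, and likewise for $A_1$. Let $T$ be the companion matrix of $h$. The matrix $G=\left[\begin{smallmatrix}0&I\\T&0\end{smallmatrix}\right]$ has characteristic polynomial $g$. It is nonderogatory, since $\ker(G-\mu I)\cong\ker(T-\mu^2I)$.

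If $a\ne0$, put $Y=(T-(a^2+b^2)I)/(2a)$ and
$$
X_1=\begin{bmatrix}aI&0\\0&-aI\end{bmatrix},\quad
X_2=\begin{bmatrix}Y&I\\b^2I-Y^2&-Y\end{bmatrix},\quad
Q=\begin{bmatrix}I&0\\Y+aI&I\end{bmatrix}.
$$
Then $X_j\in\Or(A_j)$ and $Q(X_1+X_2)=GQ$. The case $b\ne0$ is symmetric.

Let $a=b=0$. If $h(0)\ne0$, the two off-diagonal blocks of $G$ give the required summands. If $h=x^m$, take
$$
X_1=\begin{bmatrix}0&I\\0&0\end{bmatrix},\qquad X_2=\begin{bmatrix}0&T^{m-1}\\T&0\end{bmatrix},
$$
with $T^0=I$. Both have square zero and rank $m$. Their sum has rank $2m-1$ and square $T\oplus T$, so it is similar to $J_{2m}(0)$. For $h=x^sh_1$ with $h_1(0)\ne0$, take the direct sum of these two constructions.
\end{proof}

We can now prove the first main theorem. The induction uses a form of the middle convolution of Katz \cite{Ka} and Dettweiler and Reiter \cite{DR}.

\begin{theorem}\label{main1}
Let $A_1,\dots,A_k\in\C^{n\times n}$ be nonscalar, with $k\ge2$.

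{\rm(i)} For every admissible $g$, there are $X_j\in\Or(A_j)$ with $X_1+\dots+X_k=K_g$.

{\rm(ii)} For every $C\in\Sigma$, there is an admissible $g$ with $\chi_C=\chi_Fg$ and $C\in\overline{\Or(K_g)}$.

{\rm(iii)} $\overline\Sigma$ is the union of the sets $\overline{\Or(K_g)}$ over all admissible $g$.
\end{theorem}
\begin{proof}
(i) If $X\in\C^{n\times\rho}$ and $Y\in\C^{\rho\times n}$ have rank $\rho<n$, then $YX$ represents the restriction of $XY$ to its range. Hence
\begin{equation}\label{fl}
W(XY)=W(YX)\cup\{(0,n-\rho)\}
\end{equation}
as multisets.

We use induction on $n$. Shift the summands so that all $\alpha_j=0$, and put $N=\sum_j\rho_j$. If $N\ge n$, as always happens for $n=2$, Lemma \ref{empty} applies. Assume $N<n$. Then $(0,n-N)$ is an entry of largest weight in $W(K_g)$, so $r(K_g)=N$.

Choose $s\in\C$ such that $-s$ is not an eigenvalue of $K_g$ or of any $A_j$. Define $\tilde A_j$, of order $N$, by changing $W(A_j)$ as follows: the leading entry is replaced by a {\it new} entry $(0,N-\rho_j)$, and every other entry $(\lambda,w)$ by the {\it shifted} entry $(\lambda+s,w)$. Then $r(\tilde A_j)=\rho_j$ and $\ell(\tilde A_j)=\ell(A_j)$. So the $\tilde A_j$ are nonscalar, and they are in the quadratic case exactly when the $A_j$ are.

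We compute their forced part $\tilde F$. The selection of all new entries has cost $N$ and does not contribute. A selection with shifted entries in two lists $i,j$ has cost at least $(N-\rho_i)+(N-\rho_j)\ge N$ and does not contribute either. A selection with a single shifted entry $(\lambda+s,w)$, in list $j$, yields $(\lambda+s,w-N+\rho_j)$ if this weight is positive. The corresponding selection for the $A_j$ yields $(\lambda,w-N+\rho_j)$. By the proof of Lemma \ref{forced}, these are all the entries of $W(F)$ apart from the entry $(0,n-N)$ given by the leading selection.

Thus $W(\tilde F)$ is obtained from $W(F)$ by deleting that entry and shifting the rest by $s$. It follows that $\tilde p=p$ and $\tilde\tau=\tau+ps$, so $g(x-s)$ is admissible for the $\tilde A_j$. Let $\tilde K$ be the associated Jordan matrix. Take a full-rank factorization $K_g=XY$ with $X\in\C^{n\times N}$. By \eqref{fl}, $\tilde K$ is similar to $YX+sI$; in particular it is invertible.

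By induction, $\tilde K=\sum_j\tilde X_j\tilde Y_j$, where $\tilde X_j\tilde Y_j$ is a full-rank factorization of a matrix in $\Or(\tilde A_j)$. Let $\tilde X=[\tilde X_1,\dots,\tilde X_k]$, and let $\tilde Y$ have block rows $\tilde Y_j$. These matrices are square and $\tilde X\tilde Y=\tilde K$, so they are invertible. Hence $\tilde Y\tilde X-sI$ is similar to $YX$. Replacing $(X,Y)$ by $(XQ,Q^{-1}Y)$ for a suitable $Q$, we may assume that
$$
YX=\tilde Y\tilde X-sI.
$$
Split $X$ into block columns $X^{(j)}$ and $Y$ into block rows $Y^{(j)}$ of sizes $\rho_j$. All these blocks have full rank, and $Y^{(j)}X^{(j)}=\tilde Y_j\tilde X_j-sI$. By \eqref{fl}, the Weyr list of this last matrix is $W(A_j)$ without its leading entry. A second application of \eqref{fl} gives $X^{(j)}Y^{(j)}\in\Or(A_j)$. Since $\sum_jX^{(j)}Y^{(j)}=K_g$, this proves (i).

(ii) By Lemma \ref{forced}, $\chi_C=\chi_Fg$, where $g$ has degree $p$ and root sum $\tau$. In the quadratic case, normalized by \eqref{quad}, we must show that $g$ is even. If $C=X_1+X_2$ with $X_j\in\Or(A_j)$, then $C^2=(a^2+b^2)I+X_1X_2+X_2X_1$ commutes with $X_1$ and $X_2$. The derivative of $\tr C^{2i+1}$ along a tangent vector $([E_1,X_1],[E_2,X_2])$ is therefore
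$$
(2i+1)\tr\big(C^{2i}([E_1,X_1]+[E_2,X_2])\big)=0.
$$
So $\tr C^{2i+1}$ is constant on the connected manifold $\Or(A_1)\times\Or(A_2)$. By (i), applied to $x^p$, its value is $\tr F^{2i+1}$. All odd power sums of the roots of $g$ thus vanish, so the roots and their negatives form the same multiset. As $p$ is even, $g$ is even.

Now fix $\gamma$, and let $u$ be the order of the largest Jordan block of $F$ at $\gamma$, or $u=0$ if there is none. For $t\le u$ we have $\kappa_t(K_g,\gamma)=\kappa_t(F,\gamma)$, and for $t>u$,
$$
\kappa_t(K_g,\gamma)=\min\{\kappa_u(F,\gamma)+t-u,\ m_a(C,\gamma)\}.
$$
The sequence $\kappa_t(C,\gamma)$ increases strictly until it reaches $m_a(C,\gamma)$. Hence \eqref{null} gives $\kappa_t(C,\gamma)\ge\kappa_t(K_g,\gamma)$ for all $t$, that is, $C\in\overline{\Or(K_g)}$.

(iii) The matrices that satisfy \eqref{null} and have $\chi_C/\chi_F$ admissible form a closed set containing $\Sigma$. By the preceding paragraph this set lies in the stated union, which lies in $\overline\Sigma$ by (i).
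\end{proof}

The second main theorem gives the bounds.

\begin{theorem}\label{main2}
Let $A_1,\dots,A_k\in\C^{n\times n}$ be nonscalar, with $k\ge2$. Every $C\in\Sigma$ satisfies
\begin{equation}\label{b1}
|\Lambda(C)|\le p+|\Lambda(F)|+d(F)-d(C)
\end{equation}
and
\begin{equation}\label{b2}
|\Lambda(C)|\le p+|\Lambda(F)|.
\end{equation}
Moreover, the following hold.

{\rm(i)} For every $C\in\Sigma$, some $C'\in\Sigma$ with $\chi_{C'}=\chi_C$ gives equality in \eqref{b1}.

{\rm(ii)} For Haar-almost all unitary $U_1,\dots,U_k$, the matrix $\sum_jU_jA_jU_j^*$ is similar to $F\oplus\operatorname{diag}(\mu_1,\dots,\mu_p)$ with distinct $\mu_i\notin\Lambda(F)$. It gives equality in both bounds.

{\rm(iii)} Outside the quadratic case, the minimum of $|\Lambda(C)|$ on $\Sigma$ is $|\Lambda(F)|$ if $\tau$ is a sum of $p$ elements of $\Lambda(F)$, repetitions allowed, and $|\Lambda(F)|+1$ otherwise.
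\end{theorem}
\begin{proof}
By \eqref{count} and \eqref{null},
\begin{equation}\label{mid}
|\Lambda(C)|+d(C)\le n-\sum_\gamma\big(m_g(F,\gamma)-1\big)_+=p+|\Lambda(F)|+d(F).
\end{equation}
This is \eqref{b1}, and \eqref{b2} follows from $\chi_C=\chi_Fg$. For (i), take $C'=K_g$. It lies in $\Sigma$ by Theorem \ref{main1}, and $(m_g(K_g,\gamma)-1)_+=(m_g(F,\gamma)-1)_+$ for all $\gamma$.

For (ii), consider the tuples $(Q_j)\in GL_n(\C)^k$ for which $C=\sum_jQ_jA_jQ_j^{-1}$ has the following properties: $\chi_C/\chi_F$ has simple roots, none in $\Lambda(F)$, and $\kappa_t(C,\gamma)\le\kappa_t(F,\gamma)$ for $\gamma\in\Lambda(F)$ and $t\le n$. By \eqref{null}, such $C$ have the stated Jordan form. These tuples form a Zariski open set. It is nonempty by Theorem \ref{main1}(i), applied to $g=(x-\tau/p)^p-c$ with $|c|$ large. The group $U(n)^k$ is a connected real analytic manifold that is Zariski dense in $GL_n(\C)^k$. So the complement of this open set meets it in a set of measure zero.

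For (iii), Theorem \ref{main1} shows that the sets $\Lambda(C)$ are exactly the sets $\Lambda(F)\cup\{\mu_1,\dots,\mu_p\}$ with $\sum_i\mu_i=\tau$. Taking all $\mu_i=\tau/p$ adds at most one element to $\Lambda(F)$.
\end{proof}

\begin{remark}
The bound \eqref{b1} implies \eqref{ww}. Let $(A_1,A_2)=(A,B)$ and $r=r(B)$. We have $m_g(F,\lambda)\ge m_g(A,\lambda)-r$: this is trivial if $r=n$, and otherwise $(0,n-r)\in W(B)$. Hence the right-hand side of \eqref{mid} is at most
$$
n-\sum_{\lambda\in\Lambda(A)}\big(m_g(A,\lambda)-r-1\big)_+=d(A)+\sum_{\lambda\in\Lambda(A)}\min\{m_g(A,\lambda),r+1\}.
$$
If $\lambda\notin\Lambda(C)$, then $m_g(A,\lambda)\le r$. So the last sum is at most $(r+1)|\Lambda(A)|-|\Lambda(A)\backslash\Lambda(C)|$.

More generally, by Theorem \ref{main2}{\rm(i)}, no upper bound on $|\Lambda(C)|+d(C)$ that depends only on the Jordan forms of the summands and on $\chi_C$ can improve on \eqref{b1} in any instance. The bounds of Farrell and Xu and Theorem \ref{ThWW} are of this kind.
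\end{remark}

\begin{remark}
For two nonscalar summands, \eqref{star} shows that each eigenvalue of $F$ comes from a single pair $(\alpha,\beta)\in\Lambda(A)\times\Lambda(B)$. The optimal a priori bound is therefore
$$
\max_{B'\in\Or(B)}|\Lambda(A+B')|=n-\sum_{\alpha,\beta}\Big(\sum_{s,t\ge1}\big(w_s(A,\alpha)+w_t(B,\beta)-n\big)_+-1\Big)_+ .
$$
For diagonalizable $A$ and $B$ this equals $n-\sum_{\alpha,\beta}(m_a(A,\alpha)+m_a(B,\beta)-n-1)_+$. By Theorem \ref{main2}{\rm(ii)}, it remains optimal when each summand is known up to unitary similarity, for instance when both are Hermitian.
\end{remark}

\begin{example}
Let $n=2m\ge6$, let $A=I_{n-2}\oplus\operatorname{diag}(2,3)$, and let $B$ be the direct sum of $m$ copies of $J_2(4)$. Both matrices are invertible, so Theorem \ref{ThM} allows $n$ distinct eigenvalues whichever is regarded as the update. Here
$$
W(A)=\{(1,n-2),(2,1),(3,1)\},\qquad W(B)=\{(4,m),(4,m)\}.
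$$
Thus $F$ consists of $m-2$ copies of $J_2(5)$, and $p=4$, $\tau=23$. On $\Sigma$ the maximum of $|\Lambda(C)|$ is $5$ and the minimum is $2$, for every $m$. The choice $g=(x-5)^3(x-8)$ gives a sum with Jordan form
$$
J_5(5)\oplus J_2(5)^{\oplus(m-3)}\oplus J_1(8).
$$
Its defectivity is $m+1$, and \eqref{b1} reads $2\le4+1+(m-2)-(m+1)=2$.
\end{example}

\begin{example}
The rank and trace of the update do not determine the possible spectra. Let $A=\operatorname{diag}(1,1,-1,-1)$. For $B=\operatorname{diag}(3,-1,0,0)$, every nonderogatory matrix of order $4$ and trace $2$ lies in $\Sigma$. For $B=\operatorname{diag}(1,1,0,0)$ we are in the quadratic case, and the possible spectra are exactly $\frac12\pm\mu_1,\ \frac12\pm\mu_2$ with $\mu_1,\mu_2\in\C$.
\end{example}

We close with the application to Krylov methods. In exact arithmetic, GMRES solves a nonsingular system with matrix $C$ in at most $\ell(C)$ steps, whether or not $C$ is diagonalizable.

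\begin{corollary}
Under the assumptions of Theorem \ref{main2}, every $C\in\Sigma$ satisfies $\ell(C)\le p+\ell(F)$. Equality is attained for every characteristic polynomial that occurs in $\Sigma$.
\end{corollary}
\begin{proof}
By Theorem \ref{main1}(ii), $C\in\overline{\Or(K_g)}$, so the minimal polynomial of $K_g$ annihilates $C$. Its degree is the length $p+\ell(F)$ of $W(K_g)$. Finally, $K_g\in\Sigma$ by Theorem \ref{main1}(i).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BMRR} L. Batzke, C. Mehl, A. C. M. Ran, and L. Rodman, {\it Generic rank-$k$ perturbations of structured matrices}, in Operator Theory, Function Spaces, and Applications, Birkh\"auser, 2016.

\bibitem{BO} J. Brundan and V. Ostrik, {\it Cohomology of Spaltenstein varieties}, Transform. Groups, 16 (2011).

\bibitem{CB1} W. Crawley-Boevey, {\it On matrices in prescribed conjugacy classes with no common invariant subspace and sum zero}, Duke Math. J., 118 (2003); arXiv:math/0103101.

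\bibitem{CB2} W. Crawley-Boevey, {\it Indecomposable parabolic bundles and the existence of matrices in prescribed conjugacy class closures with product equal to the identity}, Publ. Math. IH\'ES, 100 (2004); arXiv:math/0307246.

\bibitem{DR} M. Dettweiler and S. Reiter, {\it An algorithm of Katz and its application to the inverse Galois problem}, J. Symbolic Comput., 30 (2000).

\bibitem{Fa} P. E. Farrell, {\it The number of distinct eigenvalues of a matrix after perturbation}, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 572--576.

\bibitem{Ka} N. M. Katz, {\it Rigid Local Systems}, Princeton University Press, 1996.

\bibitem{Kn} F. Knop, {\it Weylgruppe und Momentabbildung}, Invent. Math., 99 (1990).

\bibitem{Ko} V. P. Kostov, {\it The Deligne--Simpson problem: a survey}, arXiv:math/0206298.

\bibitem{MMNP} J. L. Merzel, J. Min\'a\v{c}, T. T. Nguyen, and F. W. Pasini, {\it Spectral perturbation by rank $m$ matrices}, arXiv:2306.10253.

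\bibitem{MP} S. Moon and S. Park, {\it Upper bound for the number of distinct eigenvalues of a perturbed matrix}, Electron. J. Linear Algebra, 34 (2018).

\bibitem{MD} J. Moro and F. M. Dopico, {\it Low rank perturbation of Jordan structure}, SIAM J. Matrix Anal. Appl., 25 (2003).

\bibitem{S1} F. C. Silva, {\it The rank of the difference of matrices with prescribed similarity classes}, Linear Multilinear Algebra, 24 (1988).

\bibitem{S2} F. C. Silva, {\it Spectrally complete pairs of matrices}, Linear Algebra Appl., 108 (1988).

\bibitem{S3} F. C. Silva, {\it Sums and products of matrices with prescribed similarity classes}, Linear Multilinear Algebra, 27 (1990).

\bibitem{Sp} N. Spaltenstein, {\it The fixed point set of a unipotent transformation on the flag manifold}, Indag. Math., 38 (1976).

\bibitem{Th} R. C. Thompson, {\it Invariant factors under rank one perturbations}, Canad. J. Math., 32 (1980).

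\bibitem{Ti} D. A. Timashev, {\it Homogeneous spaces and equivariant embeddings}, arXiv:math/0602228.

\bibitem{Vi} \`E. B. Vinberg, {\it Complexity of actions of reductive groups}, Funct. Anal. Appl., 20 (1986).

\bibitem{WW} Y. Wang and G. Wu, {\it Refined bounds on the number of distinct eigenvalues of a matrix after perturbation}, arXiv:1612.08369.

\bibitem{Wr} A. Wright, {\it Sums of adjoint orbits}, arXiv:0910.1856.

\bibitem{Xu} X. Xu, {\it An improved upper bound for the number of distinct eigenvalues of a matrix after perturbation}, arXiv:1607.00766.

\bibitem{Za} I. Zaballa, {\it Pole assignment and additive perturbations of fixed rank}, SIAM J. Matrix Anal. Appl., 12 (1991).

\end{thebibliography}
\end{document}
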